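# Mean Estimation and Sure Screening in Polynomial Time for Separated Subgroups with Arbitrary Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression with subject-specific intercepts, recovering the latent subgroups is NP-hard for general designs. We show that the mean responses of the $n$ subjects can nevertheless be estimated efficiently, with no condition on the $p$ covariates, the group assignment or the group sizes.

Let the number $K$ of subgroups be fixed, let the errors be independent and $\sigma$-sub-Gaussian, and let the gaps between intercepts lie in $[b,\Lambda b]$, where $K,\sigma,b,\Lambda$ are known. We give a convex program that is solvable in time polynomial in $n,p,\Lambda$ and $b/\sigma$. For fixed $\Lambda$ and $\eta>0$, and $b/\sigma$ above a constant, its mean squared error is of order at most
$$\sigma^2\left\{\frac{p^K\log n}{n}+e^{-(1-\eta)b^2/(8\sigma^2)}\right\}.$$
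The constant $1/8$ is optimal. The power $p^K$ is optimal for polynomial-time methods under a hardness conjecture for Gaussian mixtures. The result extends to group-specific slopes, with an extra term for subjects near a crossing of two regression planes.

When there are no such subjects and $b\ge(1+\eta)\sigma\sqrt{8\log n}$, we obtain a subsample of $O(p^{2K-1})$ subjects that meets every subgroup, however small, with high probability. When also $b\ge\sigma\sqrt{p^K\log n}$, the size falls to $O(p^{K-1})$, which no screening rule can improve in order.

**Keywords:** Subgroup analysis, Sure screening, D-optimality, Mixed linear regression, Convex relaxation

## 1. Introduction

Heterogeneous populations are often modelled by a linear regression whose intercept takes one of a few unknown values. Ma and Huang (2017) fit this model by concave pairwise fusion. Their formulation treats the covariates and the group labels as fixed, so the latent factor may be related to the covariates in any way. Shao, Dong and Zheng reduce the cost of fusion by first screening the sample. They use extreme least squares residuals and the D-optimal subdata selection of Wang et al. (2019), and they ask whether information-based screening can have a sure screening guarantee. The theory in both papers concerns a local minimizer that equals the oracle estimator. It does not say what an efficient algorithm can achieve.

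Efficient algorithms are known for mixtures of regressions, but they rely on the distribution of the covariates. Yi et al. (2014), Li and Liang (2018) and the recent preprint arXiv:2612.50967 use Gaussian covariates. Chen et al. (2014) use a sub-Gaussian random design, and Karmalkar et al. (2019) use certifiable anti-concentration. For general designs, Yi et al. (2014) observed that fitting two regressions is NP-hard. Deterministic subsampling bounds for fitting several hyperplanes, such as those of Tukan et al. (2022), are exponential in the dimension. To our knowledge, no polynomial-time estimator has been shown to attain a parametric rate uniformly over designs and labels when $p$ grows.

In this article we construct such an estimator for the mean responses. It relaxes a fit to one positive semidefinite matrix and one small probability distribution per subject. It then selects a relaxed fit that no other relaxed fit beats in a weighted pairwise comparison. The weights make the first-order effect of the noise pass through a fixed space of dimension $O(p^K)$. This holds even when the coefficients are unidentified or hard to compute.

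Several ingredients are borrowed. The product of the $K$ linear equations is the basis of generalized principal component analysis (Vidal et al., 2005). It has been combined with moment relaxations by Ozay et al. (2015), and low-degree polynomials are used to discard constraints by Jansen and Pieterse (2019). Estimation by pairwise comparisons follows the tradition of Baraud et al. (2017). Bounding the noise in a relaxation by a spectral norm is as in Barak and Moitra (2016). Exponential error terms in clustering appear in Lu and Zhou (2016) and Fei and Chen (2018).

Our contribution has three parts. First, Theorem 1 bounds the risk for every design and every assignment, for fixed $K$ and under upper and lower bounds on the gaps between groups. Second, Theorem 2 shows that greedy D-optimal screening is sure when it is applied to polynomial features of the covariates and the estimated means. This answers the question of Shao et al. for a modified rule, not for their order-based rule. Third, Theorem 3 gives lower bounds for the risk and the screen size, one of which is conditional.

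## 2. Model specification

**Notations:** We write $[n]=\{1,\dots,n\}$, $t_+=\max(t,0)$ and $s\wedge t=\min(s,t)$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\Phi$ is the standard normal distribution function. Throughout, $n\ge2$, $p\ge1$, and $K\ge2$ is fixed. Running times count real arithmetic operations.

The model with subject-specific intercepts is
$$y_i=\mu_i+x_i^T\beta+\epsilon_i,\qquad \mu_i\in\{\alpha_1,\dots,\alpha_K\},\qquad i\in[n].\tag{1}$$
We also allow the slopes to vary. With $\tilde x_i=(1,x_i^T)^T$, consider
$$y_i=m_i+\epsilon_i,\qquad m_i=\tilde x_i^T\theta_{k(i)},\qquad k(i)\in[K].\tag{2}$$
Model (1) is the case $\theta_k=(\alpha_k,\beta^T)^T$. The covariates $x_i\in\mathbb R^p$ and the labels $k(i)$ are nonrandom and arbitrary. The subgroups $\mathcal G_k=\{i:k(i)=k\}$ may be empty. The *gaps* of subject $i$ are
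$$\Delta_{il}=\tilde x_i^T(\theta_{k(i)}-\theta_l),\qquad l\ne k(i).$$

**Assumption 1.** For some $b>0$ and $\Lambda\ge1$, all gaps satisfy $|\Delta_{il}|\le\Lambda b$, and all but at most $n_0$ subjects satisfy $\min_{l\neq k(i)}|\Delta_{il}|\ge b$.

**Assumption 2.** The errors are independent and $\mathbb Ee^{t\epsilon_i}\le e^{\sigma^2t^2/2}$ for all real $t$.

In model (1), Assumption 1 holds with $n_0=0$ whenever $b\le|\alpha_k-\alpha_l|\le\Lambda b$ for $k\ne l$. It then places no restriction on the design.

Our target is $m=(m_1,\dots,m_n)^T$. Every point $(x_i,m_i)$ is a zero of
$$F^*(x,y)=\prod_{k=1}^K(y-\tilde x^T\theta_k).\tag{3}$$
The polynomials in $(x,y)$ of degree at most $K$ form a space of dimension $M=\binom{p+K+1}{K}=O(p^K)$. Many of them may vanish, or nearly vanish, at these points, so we make no attempt to identify $F^*$.

## 3. Algorithm

The inputs are the data and $K,b,\Lambda,n_0,\sigma$. Dividing the responses and $\sigma$ by $b$, we describe the method for $b=1$. Put
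$$L=\log(4n^3),\qquad \rho=\sigma\sqrt{2L},\qquad \xi=\frac{\sigma^2}{n(1+\rho)^{2K+1}},\qquad \ell(e)=e^2+(|e|-1)_+^{2K}.$$

### 3.1. Pairwise comparison of relaxed fits

A *state* $s=(e,g_2,\dots,g_K)$ records the residual and the gaps that a fit gives to one subject. It is *regular* if $|g_k|\ge1$ for every $k$. Define
$$R_s(t)=\prod_{k=2}^K(t+g_k),\qquad P_s(t)=tR_s(t),\qquad w(s)=R_s(0)^2.$$
Let $c(s)\in\mathbb R^{K+1}$ be the coefficient vector of $t\mapsto P_s(e+t)$.

Let $J_i$ be the $(K+1)\times M$ matrix that sends the coefficient vector $f$ of a polynomial $F(x,y)$ to the coefficient vector of $t\mapsto F(x_i,y_i+t)$. If a fit has product polynomial $F$ as in (3), and gives subject $i$ the state $s$, then
$$J_if=c(s).\tag{4}$$

Let $\Omega$ be the set of states in the box $|e|\le\rho$, $|g_k|\le\Lambda$ whose coordinates are multiples of $1/N$. Choose the integer $N$ so that, inside the box, moving each coordinate by at most $1/N$ changes $c(s)c(s)^T$ by at most $\xi/2$ in norm. An $N$ polynomial in $n,\Lambda,1/\sigma$ suffices when $\sigma\le1$.

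A *relaxed fit* is a tuple $\nu=(\nu_1,\dots,\nu_n)$ of probability distributions on $\Omega$ for which some $M\times M$ matrix $\Theta\succeq0$ satisfies
$$\Big\|J_i\Theta J_i^T-\sum_{s\in\Omega}\nu_i(s)c(s)c(s)^T\Big\|\le\xi\quad(i\in[n]),\qquad \sum_{i=1}^n\nu_i\{s\text{ irregular}\}\le2n_0.\tag{5}$$
The relaxed fits form a compact convex set $\mathcal C$. We compare two of them by
$$T(\nu,\nu')=\sum_{i=1}^n\sum_{s,s'\in\Omega}\nu_i(s)\nu_i'(s')\,w(s)w(s')\,\{\ell(e)-\ell(e')\}.$$
This form is bilinear and antisymmetric. By the minimax theorem, $\min_{\nu}\max_{\nu'}T(\nu,\nu')=0$ whenever $\mathcal C\neq\emptyset$. The estimator is computed in two steps.

***step* 1** Find $\hat\nu\in\mathcal C$ with $\max_{\nu'\in\mathcal C}T(\hat\nu,\nu')\le\sigma^2$.

***step* 2** Return $\hat m_i=y_i-\sum_s\hat\nu_i(s)\,e$. If step 1 fails, return $\hat m=y$.

### 3.2. Screening by backward elimination

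Given a screen size $n_S$, continue as follows.

***step* 3** Let $\tilde m_i$ be the point of $[y_i-1/2,\,y_i+1/2]$ nearest to $\hat m_i$. Set $S=[n]$.

***step* 4** While $|S|>n_S$, delete from $S$ a subject with the smallest leverage
$$h_i(S)=\max_{\deg F\le K-1}\frac{F(x_i,\tilde m_i)^2}{\sum_{j\in S}F(x_j,\tilde m_j)^2},$$
where $0/0=0$.

**Remark 1.** The $h_i(S)$ are the diagonal entries of the hat matrix of a polynomial regression. Thus step 4 is greedy deletion for the D-optimality criterion, as in de Hoog and Mattheij (2007).

## 4. Theoretical Properties

We first record why the subgroups themselves cannot be the target. The following is a variant of the observation of Yi et al. (2014).

**Proposition 1.** *Let $K=2$ and fix $a\ge1$. Unless NP = RP, no polynomial-time algorithm recovers the partition in model (1) with probability at least $2/3$ on all instances in which it is identifiable, the errors are Gaussian, $n\ge p^a$ and $b\ge n^a\sigma$.*

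In the next two theorems, fix $\eta\in(0,1)$. The symbol $C_*$ denotes a sufficiently large quantity of the form $C(K,\eta)\Lambda^{c(K)}$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $b\ge C_*\sigma$. If $n_0>0$, suppose also that $b\ge C_*\sigma\sqrt{\log n}$. Then steps 1 and 2 can be carried out in time polynomial in $n,p,\Lambda$ and $b/\sigma$, and*
$$\mathbb E\|\hat m-m\|^2\le C_*\sigma^2\left\{p^K\log n+n\,e^{-(1-\eta)b^2/(8\sigma^2)}\right\}+130\,n_0\sigma^2\log n.\tag{6}$$

No eigenvalue of the design and no group size enters (6).

**Remark 2.** The theorem covers planes that cross. Suppose all gaps are at most $B$ in absolute value, and the fraction of subjects with a gap below $tB$ is $O(t)$. Take $\Lambda=\log^2n$ and $b=B/\Lambda$. The mean squared error is then $o(\sigma^2)$ once $n/p^K$ and $B/\sigma$ exceed a suitable power of $\log n$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold with $n_0=0$, and that $b\ge\sigma\max\{C_*,(1+\eta)\sqrt{8\log n}\}$. Let $q\ge1$ be an integer and let*
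$$n_S\ge C_*\,p^{K-1}\left(q+\frac{p^K\sigma^2\log n}{b^2}\right).$$
*Then, with probability at least $1-6n^{-2\eta/3}$, the output of step 4 satisfies*
$$|S\cap\mathcal G_k|\ge q\wedge|\mathcal G_k|\qquad\text{for every }k.$$

Since $\sigma^2\log n\le b^2$, a size of order $qp^{K-1}+p^{2K-1}$ suffices for fixed $\Lambda$, whatever $n$ is.

Our computational lower bound rests on the "parallel pancakes" problem of Diakonikolas et al. (2017). Let $v$ be uniform on $\{\pm d^{-1/2}\}^d$. Let $a_1,\dots,a_n$ be independent draws from the $K$-point Gauss–Hermite distribution, whose first $2K-1$ moments are those of $N(0,1)$. From $z_1,\dots,z_n$, which are independent given $v$ and the $a_i$, we test
$$H_0:\ z_i\sim N(0,I_d)\qquad\text{against}\qquad H_1:\ z_i\sim N\big(\sqrt{1-d^{-2}}\,a_iv,\ I_d-(1-d^{-2})vv^T\big).$$

**Conjecture 1.** *For every $\gamma\in(0,1)$, no randomized polynomial-time test has both error probabilities tending to zero when $n=\lfloor d^{K-\gamma}\rfloor$ and $d\to\infty$.*

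This threshold is the prediction of the low-degree method (Mao and Wein, 2021), and we include the calculation in Appendix D. The lattice algorithm of Zadik et al. (2022) needs exponentially thin components, so it does not apply here.

**Theorem 3.** *Consider model (1) with $N(0,\sigma^2)$ errors, $n_0=0$, and a sufficiently large $\Lambda$ depending only on $K$.*

*(a) If $b\ge\sigma$, every estimator has worst-case risk $\mathbb E\|\hat m-m\|^2\ge c\,n\sigma^2e^{-b^2/(8\sigma^2)}$, where $c>0$ is an absolute constant.*

*(b) If Conjecture 1 holds, no polynomial-time estimator satisfies (6) with $p^K$ replaced by $p^{K-\gamma}$, for any $\gamma>0$.*

*(c) Let $p\ge K-1$ and $n\ge q\binom p{K-1}$, and fix any $b,\sigma>0$. Suppose a screening rule attains the conclusion of Theorem 2 with probability at least $1/2$ on every instance. Then on some instance $\mathbb E|S|\ge\frac q2\binom p{K-1}$, whatever its running time.*

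Part (c) matches Theorem 2 up to a constant when $b\ge\sigma\sqrt{p^K\log n}$. It uses a design in which the partition is not identified, which Theorem 2 allows.

**Remark 3.** The term $p^K$ is a cost of computation. Let $n_0=0$ and $b>4\sigma\sqrt{2L}$, and minimize the residual sum of squares exhaustively. Search over fits whose gaps are at least $b$ and whose residuals are at most $\sigma\sqrt{2L}$ in absolute value. With high probability the true fit is feasible, and every feasible fit assigns subject $i$ to the only plane within $2\sigma\sqrt{2L}$ of $m_i$. The labels are then determined by the signs of $2nK$ nonrandom affine functions of the coefficients. Hence the error lies in one of $n^{O(p)}$ nonrandom subspaces of dimension $O(p)$. A union bound gives squared error $O(\sigma^2p\log n)$ with high probability.

The proofs are given in the appendices.

## 5. Discussion

For a fixed number of separated subgroups, the hardness of subgroup recovery does not prevent efficient estimation of the means, and it does not prevent sure screening. Neither task needs a model for the covariates or the labels.

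The method is a theoretical one. Its running time has a large exponent, it takes $b,\Lambda,n_0$ and $\sigma$ as inputs, and we have not studied it numerically.

Two questions remain open. The first is whether the dependence on $\Lambda$ can be removed while keeping the power $p^K$. The second is the smallest screen that can be computed efficiently when $b$ is of order $\sigma\sqrt{\log n}$. Our results place it between $p^{K-1}$ and $p^{2K-1}$.

## Appendix A. Proof of Proposition 1

Unless NP = RP, no randomized polynomial-time algorithm solves all 3-CNF formulas that have exactly one satisfying assignment (Valiant and Vazirani, 1986). A clause with literals $l_1,l_2,l_3$ holds exactly when $l_1+l_2+l_3=1+u+2u'$ for binary $u,u'$, and these are then unique. So it is equally hard to find the unique solution $\beta\in\{0,1\}^p$ of a system of integer equations $B_r^T\beta=t_r$.

Given such a system, create subjects whose pairs $(x,m)$ are
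$$(0,0),\quad(0,1),\quad(\mathbf e_j,1)\ \text{ for each }j,\quad(B_r,t_r),\ (B_r,t_r+1)\ \text{ for each }r,$$
where $\mathbf e_j$ is the $j$th unit vector.

In any representation (1), the first two subjects force the intercepts to be $0$ and $1$. The subjects $(\mathbf e_j,1)$ force $\beta_j\in\{0,1\}$, and the remaining ones force $B_r^T\beta=t_r$. Thus the partition is identifiable, and the label of $(\mathbf e_j,1)$ reveals $\beta_j$. Finally, replicate subjects until $n\ge p^a$, and add Gaussian errors with $\sigma=n^{-a}$. □

## Appendix B. Proof of Theorem 1

We take $b=1$, so that $\sigma\le1$. The letter $C$ denotes positive quantities bounded by $C(K,\eta)\Lambda^{c(K)}$, which may change from line to line. Put
$$\kappa=\eta/6,\qquad \chi(t)=t^2+t^{2K}.$$

We use the following matrix inequality (Tropp, 2012; Wainwright, 2019, Theorem 6.15, applied to symmetric dilations). Let $\zeta_i$ be independent with $\mathbb Ee^{t\zeta_i}\le e^{\sigma_1^2t^2/2}$. Let $B_i$ be fixed $r\times r$ matrices such that $\|\sum B_iB_i^T\|$ and $\|\sum B_i^TB_i\|$ are at most $V$. Then
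$$\mathbb P\Big(\Big\|\sum_i\zeta_iB_i\Big\|>\sigma_1\sqrt{2VL}\Big)\le4re^{-L}.\tag{B.1}$$

The first lemma controls the noise on an arbitrary subspace, after a D-optimal subsample has been set aside.

**Lemma 1.** *Let $W\subseteq\mathbb R^n$ be a nonrandom subspace of dimension at most $M$, and let $\tau\in(0,1]$. There are a nonrandom set $H\subseteq[n]$ with $|H|\le3M/\tau$, and nonrandom weights $\pi_i\in[0,\tau]$ with $\sum_i\pi_i\le4M$, with the following property. With probability at least $1-2n^{-2}$, for all $u,v\in W$,*
$$\Big|\sum_{i\notin H}\epsilon_iu_iv_i\Big|\le\rho\,\|u\|\Big(\sum_{i=1}^n\pi_iv_i^2\Big)^{1/2},\tag{B.2}$$
$$\sum_{i\notin H}(|\epsilon_i|\wedge1)\,u_i^2\le(\sigma+\sqrt{\tau L})\,\|u\|^2.\tag{B.3}$$

*Proof.* Let $r=\dim W$ and $n_1=\lceil2M/\tau\rceil\le 3M/\tau$. If $r=0$ the claim is trivial. If $n\le n_1$, take $H=[n]$ and $\pi=0$.

Otherwise, let $\phi_i\in\mathbb R^r$ be the rows of an orthonormal basis matrix of $W$. Choose $H$ of size $n_1$ to maximize $\det\sum_{j\in H}\phi_j\phi_j^T$. This maximum is positive.

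Fix $i\notin H$. Deleting a subject from $H\cup\{i\}$ multiplies the determinant by one minus its leverage. Hence $i$ has the smallest leverage in $H\cup\{i\}$, which is at most $r/(n_1+1)$. Therefore
$$v_i^2\le\frac r{n_1+1-r}\sum_{j\in H}v_j^2\le\tau\sum_{j\in H}v_j^2\qquad(v\in W,\ i\notin H).\tag{B.4}$$
In particular $\|\phi_i\|^2\le\tau$ for $i\notin H$.

Set $\pi_i=\tau$ on $H$ and $\pi_i=\|\phi_i\|^2$ elsewhere, so that $\sum_i\pi_i\le4M$. Let $\psi_i$ be the rows of a basis matrix of $W$ satisfying $\sum_i\pi_i\psi_i\psi_i^T=I$. By (B.4), $\|\psi_i\|\le1$ for $i\notin H$. Consequently
$$\sum_{i\notin H}\|\psi_i\|^2\phi_i\phi_i^T\preceq I,\qquad\sum_{i\notin H}\|\phi_i\|^2\psi_i\psi_i^T\preceq I.$$
Since $r\le n$, inequality (B.1) gives $\|\sum_{i\notin H}\epsilon_i\phi_i\psi_i^T\|\le\rho$ with probability at least $1-n^{-2}$. This is (B.2).

For (B.3), apply (B.1) to the centered variables $|\epsilon_i|\wedge1$, $i\notin H$, with $B_i=\phi_i\phi_i^T$, $\sigma_1=1/2$ and $V=\tau$. Then use $\mathbb E|\epsilon_i|\le\sigma$. □

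The second lemma bounds the excess loss of one subject from below, in terms of polynomial quantities.

**Lemma 2.** *There is $A\in[1,C]$ with the following property. Let $s$ be a state with all $|g_k|\le\Lambda$, and let $\varepsilon\in\mathbb R$. If $s$ is irregular, suppose that $|e|,|\varepsilon|\le\rho\le1$. Write*
$$\delta=e-\varepsilon,\qquad P=P_s(\delta),\qquad P'=P_s'(\delta),\qquad w=w(s).$$
*Put $(\Gamma,\iota)=(\chi(\delta),0)$ if $s$ is regular, and $(\Gamma,\iota)=(P^2,1)$ otherwise. Then*
$$P^2\le A\Gamma,\qquad P'^2\le A(1+\Gamma),\tag{B.5}$$
$$w\{\ell(e)-\ell(\varepsilon)\}\ge\Gamma/A-A\chi(\varepsilon)-A\rho^3\iota,\tag{B.6}$$
$$w\{\ell(e)-\ell(\varepsilon)\}\ge\Gamma/A+2\varepsilon PP'-A(|\varepsilon|\wedge1)P^2-A\chi(\varepsilon)\mathbf 1\{|\varepsilon|>\tfrac12-\kappa\}-A\rho^3\iota.\tag{B.7}$$

*Proof.* Each inequality weakens as $A$ grows, so we may treat the cases separately.

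*Irregular states.* Here $\ell(e)-\ell(\varepsilon)=\delta^2+2\varepsilon\delta$ and $|\delta|\le2\rho\le2$. Moreover,
$$|P^2-w\delta^2|\le C\rho^3,\qquad|PP'-w\delta|\le C\rho^2,\qquad|P'|\le C.$$
These give (B.5) and (B.7). They also give (B.6), because $\delta^2+2\varepsilon\delta\ge\delta^2/2-2\varepsilon^2$.

*Regular states, (B.5) and (B.6).* Now $1\le w\le C$. We have $|P|\le|\delta|(|\delta|+\Lambda)^{K-1}$ and $|P'|\le K(|\delta|+\Lambda)^{K-1}$, which gives (B.5). Inequality (B.6) follows from $\chi/C\le\ell\le\chi$ and $\chi(\delta)\le C\{\chi(e)+\chi(\varepsilon)\}$.

*Regular states, (B.7) for $|\varepsilon|>1/2-\kappa$.* Let $A_0$ be the constant just obtained in (B.6). By Young's inequality,
$$|2\varepsilon PP'|\le C|\varepsilon|(|\delta|+|\delta|^{2K-1})\le\chi(\delta)/(2A_0)+C\chi(\varepsilon).$$
So (B.7) follows from (B.6).

*Regular states, (B.7) for $|\varepsilon|\le1/2-\kappa$.* Write
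$$wt=P_s(t)P_s'(t)+t^2G(t).$$
Here $G$ is a polynomial of degree at most $2K-3$ with coefficients bounded by $C$. We claim that
$$|G(t)|\le(1+\kappa)w+CR_s(t)^2\qquad(t\in\mathbb R).\tag{B.8}$$

At a root $t=-g_k$ of $R_s$ we have $|G(t)|=w/|g_k|\le w$. Put
$$r_0=\kappa\Big/\Big(1+\max_{|t|\le\Lambda+1}|G'(t)|\Big)\ge1/C.$$
Within distance $r_0$ of a root, $|G|\le w+\kappa\le(1+\kappa)w$. Elsewhere, every factor of $R_s$ satisfies $|t+g_k|\ge r_0(1+|t|)/(3\Lambda)$, while $|G(t)|\le C(1+|t|)^{2K-3}$. This proves (B.8).

Since $2|\varepsilon|(1+\kappa)\le1-\kappa$, inequality (B.8) yields
$$(1-\kappa)w\delta^2+2\varepsilon w\delta=2\varepsilon PP'+\delta^2\{(1-\kappa)w+2\varepsilon G(\delta)\}\ge2\varepsilon PP'-C|\varepsilon|P^2.$$
The rest of $w\{\ell(e)-\ell(\varepsilon)\}$ is
$$w\{\kappa\delta^2+(|e|-1)_+^{2K}\}\ge\kappa\delta^2+(|\delta|-\tfrac32)_+^{2K}\ge\chi(\delta)/C.$$
Adding the last two displays gives (B.7). □

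*Proof of Theorem 1.* The proof has five steps.

**Step 1: the true fit.** The true state of subject $i$ is $(\epsilon_i,(\Delta_{il})_{l\neq k(i)})$. Round each coordinate toward zero to a multiple of $1/N$, and call the result $s_i^*$. Rounding preserves regularity.

The weight $w_i^*=w(s_i^*)\le C$ depends only on the gaps, so it is nonrandom. It is at least $1$ for all but $n_0$ subjects. Define the nonrandom space
$$W=\Big\{\big(\sqrt{w_i^*}\,F(x_i,m_i)\big)_{i\in[n]}:\ \deg F\le K\Big\}.$$
Put $c_0=1/(10A^3)$, and apply Lemma 1 with $\tau=c_0^2/L$. Then $|H|\le CML$. By enlarging $C_*$, we may assume that $\sigma\le c_0$, and also that $\rho\le1$ if $n_0>0$.

Let $\mathcal E$ be the event that (B.2) and (B.3) hold and $\max_i|\epsilon_i|\le\rho$. Then $\mathbb P(\mathcal E)\ge1-3n^{-2}$. In Steps 1 to 3 we work on $\mathcal E$.

Let $f^*$ be the coefficient vector of $F^*$, and let $\nu^*$ consist of the point masses at the $s_i^*$. By (4), the pair $(\nu^*,f^*f^{*T})$ satisfies (5) with $\xi/2$ in place of $\xi$. Thus $\nu^*\in\mathcal C$.

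Write $E_i$ for expectation under $\hat\nu_i$. Inside $E_i$, use the notation of Lemma 2 with $\varepsilon=\epsilon_i$. Irregular states have no mass if $n_0=0$, so the lemma applies to every state with positive mass. Rounding toward zero does not increase $\ell$, so
$$\sum_iw_i^*E_i\big[w\{\ell(e)-\ell(\epsilon_i)\}\big]\le T(\hat\nu,\nu^*)\le\sigma^2.\tag{B.9}$$

**Step 2: passing to $W$.** Let $\Theta=\sum_jf_jf_j^T$ be a matrix that accompanies $\hat\nu$ in (5). Let $F_j$ be the polynomial with coefficient vector $f_j$. Define $u_j,v_j\in W$ by
$$u_{ji}=\sqrt{w_i^*}\,F_j(x_i,m_i),\qquad v_{ji}=\sqrt{w_i^*}\,\partial_yF_j(x_i,m_i).$$

Consider the two linear functionals that take the value and the derivative of a polynomial at $t=-\epsilon_i$. On coefficient vectors, each has norm at most $C(1+\rho)^K$. Apply them to the rows and columns of the matrix in (5). Since $y_i-\epsilon_i=m_i$, the three differences
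$$w_i^*E_iP^2-\sum_ju_{ji}^2,\qquad w_i^*E_i(PP')-\sum_ju_{ji}v_{ji},\qquad w_i^*E_iP'^2-\sum_jv_{ji}^2\tag{B.10}$$
are each at most $C\xi(1+\rho)^{2K}=C\sigma^2/\{n(1+\rho)\}$ in absolute value.

Put $D=\sum_iw_i^*E_i\Gamma$ and $Y=AD+C\sigma^2$. By (B.5) and (B.10),
$$\sum_j\|u_j\|^2\le Y,\qquad\sum_j\sum_i\pi_iv_{ji}^2\le CM+\tau Y.\tag{B.11}$$

**Step 3: the basic inequality.** Let
$$U=\sum_i\chi(\epsilon_i)\,\mathbf 1\{i\in H\text{ or }|\epsilon_i|>\tfrac12-\kappa\}.$$
In (B.9), use (B.6) for $i\in H$ and (B.7) for $i\notin H$. Together with (B.10), this gives
$$\frac DA\le C(\sigma^2+U+n_0\rho^3)-2\sum_j\sum_{i\notin H}\epsilon_iu_{ji}v_{ji}+A\sum_j\sum_{i\notin H}(|\epsilon_i|\wedge1)u_{ji}^2.$$
Now apply (B.2), (B.3), the Cauchy–Schwarz inequality in $j$, and (B.11):
$$\frac Y{A^2}\le C(\sigma^2+U+n_0\rho^3)+C\rho\sqrt{MY}+\big\{2\rho\sqrt\tau+A(\sigma+\sqrt{\tau L})\big\}Y.$$
The expression in braces is at most $3c_0+2Ac_0\le1/(2A^2)$. Hence
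$$D\le Y\le C(M\rho^2+U+n_0\rho^3).$$

Next, $\hat m_i-m_i=-E_i\delta$, so $(\hat m_i-m_i)^2\le E_i\delta^2$. If $w_i^*\ge1$ and the state is regular, then $\delta^2\le w_i^*\Gamma$. The other subject–state pairs have total mass at most $3n_0$, and $\delta^2\le4\rho^2$ on them. Thus
$$\|\hat m-m\|^2\le C(M\rho^2+U)+(12+C\rho)\,n_0\rho^2.\tag{B.12}$$
When $n_0>0$, enlarging $C_*$ ensures $C\rho\le1$. The last term is then at most $13n_0\rho^2\le130\,n_0\sigma^2\log n$.

**Step 4: expectations.** Since $\sigma\le1$, the sub-Gaussian moment bounds give $\{\mathbb E\chi(\epsilon_i)^{1/\kappa}\}^\kappa\le C\sigma^2$. By Hölder's inequality,
$$\mathbb EU\le C\sigma^2|H|+Cn\sigma^2\exp\Big\{-\frac{(1-\kappa)(1-2\kappa)^2}{8\sigma^2}\Big\},$$
and $(1-\kappa)(1-2\kappa)^2\ge1-\eta$.

We always have $|\hat m_i-y_i|\le\rho$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ therefore contributes at most
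$$\mathbb E\big[(2n\rho^2+2\|\epsilon\|^2)\mathbf 1_{\mathcal E^c}\big]\le C\sigma^2L$$
to the risk. Combining these bounds with (B.12) proves (6).

**Step 5: running time.** Restrict $\Theta$ to the span of the rows of the $J_i$, and change basis so that $\sum_iJ_i^TJ_i=I$. If $n_0=0$, delete the irregular states. The number of variables in (5), and the norm of any solution $(\nu,\Theta)$, are then polynomial in $n,p,\Lambda,1/\sigma$.

On $\mathcal E$, mix $(\nu^*,f^*f^{*T})$ with a small multiple of the uniform distributions and the identity matrix. This shows that the solution set contains a ball of inverse polynomial radius within the affine space $\{\sum_s\nu_i(s)=1,\ i\in[n]\}$.

The ellipsoid method therefore optimizes linear functions over this set, to inverse polynomial accuracy, in polynomial time (Grötschel et al., 1988). This supplies approximate values and subgradients of the convex function $\nu\mapsto\max_{\nu'}T(\nu,\nu')$, whose minimum is zero. A second application of the ellipsoid method finds $\hat\nu$. If the procedure has not succeeded within this time bound, we return $y$. That can happen only on $\mathcal E^c$. □

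## Appendix C. Proof of Theorem 2

Keep the notation of Appendix B, with $b=1$. The separation condition gives
$$\mathbb P\Big(\max_i|\epsilon_i|>\frac1{2+\eta}\Big)\le2n^{1-(2+2\eta)^2/(2+\eta)^2}\le2n^{-2\eta/3}.$$
Note that $1/(2+\eta)\le1/2-\kappa$. Also $\mathbb Ee^{\epsilon_i^2/(4\sigma^2)}\le\sqrt2$, so $\sum_{i\in H}\epsilon_i^2\le4\sigma^2(|H|+L)$ with probability at least $1-e^{-L}$.

Hence, with probability at least $1-6n^{-2\eta/3}$, the event $\mathcal E$ holds, $\max_i|\epsilon_i|\le1/2-\kappa$, and $U\le C\sigma^2ML$. We work on this event.

The interval in step 3 contains $m_i$, so clipping does not increase the error. By (B.12),
$$\|\tilde m-m\|^2\le C\sigma^2p^K\log n,\qquad\max_i|\tilde m_i-m_i|\le1-\kappa.$$

Fix $k$. The polynomial $F(x,y)=\prod_{l\ne k}(y-\tilde x^T\theta_l)$ has degree $K-1$, and Assumption 1 gives
$$\kappa^{K-1}\le|F(x_i,\tilde m_i)|\le(\Lambda+1)^{K-1}\qquad(i\in\mathcal G_k),$$
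$$|F(x_i,\tilde m_i)|\le(\Lambda+1)^{K-2}\,|\tilde m_i-m_i|\qquad(i\notin\mathcal G_k).$$

Suppose step 4 deletes some $i\in\mathcal G_k$ from a current set $S$ with $|S\cap\mathcal G_k|\le q$. The leverages sum to at most $\binom{p+K}{K-1}$, and $i$ has the smallest. Therefore
$$\frac{\kappa^{2K-2}}{(\Lambda+1)^{2K-2}\,(q+\|\tilde m-m\|^2)}\le h_i(S)\le\frac1{n_S}\binom{p+K}{K-1}.$$
For large enough $C_*$, this contradicts the choice of $n_S$. So a member of $\mathcal G_k$ is deleted only when more than $q$ members are present. □

## Appendix D. Proof of Theorem 3

*Part (a).* Take $\beta=0$, and let the $\mu_i$ be independent and uniform on $\{0,b\}$. The Bayes error for guessing $\mu_i$ is $\Phi(-b/2\sigma)$. Rounding any estimator to $\{0,b\}$ shows that its risk is at least $(nb^2/4)\Phi(-b/2\sigma)$. The claim follows from
$$\Phi(-t)\ge\frac{t}{1+t^2}\cdot\frac{e^{-t^2/2}}{\sqrt{2\pi}}\qquad\text{at }t=\frac b{2\sigma}\ge\frac12.$$

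*Part (b).* We may assume $\gamma<1$. Take $d=p+1$ and $n=\lfloor d^{K-\gamma/2}\rfloor$. Write $z_i=(x_i^T,y_i^0)^T$, and set $y_i=y_i^0+\zeta_i$ with fresh independent $\zeta_i\sim N(0,1)$.

Under $H_1$, given $v$ and $a_i$, the precision matrix of $z_i$ is $I+(d^2-1)vv^T$. Gaussian conditioning gives
$$y_i^0=\operatorname{sign}(v_d)\,\lambda a_i+x_i^T\beta+\sigma_0\zeta_i^0,$$
where
$$\sigma_0^{-2}=1+\frac{d^2-1}d,\qquad\lambda=\sigma_0^2d^{3/2}\sqrt{1-d^{-2}}.$$
Here $\beta$ depends only on $v$. The $\zeta_i^0$ are independent standard normal variables, independent of $v$, the $a_i$ and the covariates.

Conditionally on $v$, the $a_i$ and the covariates, $y$ therefore follows model (1) with $\sigma^2=1+\sigma_0^2$. The separation $b\asymp\sqrt d$ is known, and $\Lambda$ depends only on $K$. Run the supposed estimator with these inputs, stopping it at its time bound. Decide for $H_1$ if it returns $\hat m$ with $\|\hat m-y^0\|^2\le n/4$.

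Under $H_1$, the test succeeds with probability tending to one, because
$$\mathbb E\|\hat m-y^0\|^2\le2\,\mathbb E\|\hat m-m\|^2+2n\sigma_0^2=o(n).$$
Under $H_0$, given the estimator's input, $y^0\sim N(y/2,I/2)$. A ball of given radius has the largest Gaussian probability when it is centered at the mean. So the test errs with probability at most $\mathbb P(\|\zeta\|^2\le n/2)\to0$. This contradicts Conjecture 1.

*Part (c).* For each set $B\subseteq[p]$ of size $K-1$, include $q$ subjects whose covariate is the indicator vector $\mathbf 1_B$. Give the remaining subjects the covariate $0$, and let $y_i=\epsilon_i$.

For any such $B$, these data follow model (1) with
$$\beta=-b\mathbf 1_B,\qquad\mu_i=b\,x_i^T\mathbf 1_B\in\{0,b,\dots,(K-1)b\}.$$
The subgroup with intercept $(K-1)b$ consists exactly of the $q$ copies of $\mathbf 1_B$. The rule must retain all of them with probability at least $1/2$. The law of the data does not depend on $B$, so summing over $B$ gives the bound. □

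*The low-degree calculation for Conjecture 1.* This is the standard computation of Mao and Wein (2021). Let $b_k$ be the mean, under $H_1$, of the $k$th orthonormal Hermite polynomial of $v^Tz_i$. Then $b_0=1$, and $b_k=0$ for $0<k<2K$. By Cramér's inequality, $b_k^2\le C_K$ for all $k$.

Let $v'$ be an independent copy of $v$. Project the likelihood ratio on polynomials of degree at most $D_0$. Its squared norm under $H_0$ is
$$\sum_{t=0}^{D_0}\mathbb E(v^Tv')^t\sum_{k_1+\dots+k_n=t}\ \prod_{i=1}^nb_{k_i}^2.$$
A nonzero product has at most $t/(2K)$ nonzero indices, so the inner sum is at most $2^t(C_Kn)^{t/(2K)}$. Also $\mathbb E|v^Tv'|^t\le(t/d)^{t/2}$. The squared norm is thus at most
$$1+\sum_{t=2K}^{D_0}\big(C_K'D_0\,n^{1/K}/d\big)^{t/2}.$$
This tends to $1$ when $n\le d^{K-\gamma}$ and $D_0\le d^{\gamma/(2K)}$. It is evidence for the conjecture, not a proof of it.

## References

Y. Baraud, L. Birgé, and M. Sart. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 207, 2017.

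B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *Conference on Learning Theory*, 2016.

Y. Chen, X. Yi, and C. Caramanis. A convex formulation for mixed regression with two components: Minimax optimal rates. *Conference on Learning Theory*, 2014.

F. R. de Hoog and R. M. M. Mattheij. Subset selection for matrices. *Linear Algebra and its Applications*, 422, 2007.

I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Foundations of Computer Science*, 2017.

Y. Fei and Y. Chen. Hidden integrality of SDP relaxations for sub-Gaussian mixture models. *Conference on Learning Theory*, 2018.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

B. M. P. Jansen and A. Pieterse. Optimal sparsification for some binary CSPs using low-degree polynomials. *ACM Transactions on Computation Theory*, 11, 2019.

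S. Karmalkar, A. R. Klivans, and P. K. Kothari. List-decodable linear regression. arXiv:1905.05679, 2019.

*Learning mixtures of linear regressions in polynomial time*. Preprint, arXiv:2612.50967.

Y. Li and Y. Liang. Learning mixtures of linear regressions with nearly optimal complexity. *Conference on Learning Theory*, 2018.

Y. Lu and H. H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099, 2016.

S. Ma and J. Huang. A concave pairwise fusion approach to subgroup analysis. *Journal of the American Statistical Association*, 112(517):410–423, 2017.

C. Mao and A. S. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.

N. Ozay, C. Lagoa, and M. Sznaier. Set membership identification of switched linear systems with known number of subsystems. *Automatica*, 51, 2015.

J. Shao, R. Dong, and Z. Zheng. Screened pairwise fusion for subgroup analysis. Manuscript.

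J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

M. Tukan, X. Wu, S. Zhou, V. Braverman, and D. Feldman. New coresets for projective clustering and applications. arXiv:2203.04370, 2022.

L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

R. Vidal, Y. Ma, and S. Sastry. Generalized principal component analysis (GPCA). *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 27, 2005.

M. J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

H. Wang, M. Yang, and J. Stufken. Information-based optimal subdata selection for big data linear regression. *Journal of the American Statistical Association*, 114(525):393–405, 2019.

X. Yi, C. Caramanis, and S. Sanghavi. Alternating minimization for mixed linear regression. *International Conference on Machine Learning*, 2014.

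I. Zadik, M. J. Song, A. S. Wein, and J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. *Conference on Learning Theory*, 2022.
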